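# A Short Proof of the Factor 2 Bound for Last-stretch Delivery along a Fixed Carrier Route

Claude

*Autonomous unpublished manuscript*

**Abstract:** A truck passes a sequence of rendezvous points, from which a drone delivers parcels to customers one at a time. Othman, Shurbevski, Karuno and Nagamochi gave four graph models of this scenario. They proved that each has a 2-approximation algorithm when every customer is reachable from every rendezvous point, the weights are metric, and the rendezvous points form a line. We give a short proof of their theorem, with the same assumptions and running times, that treats the four models at once. The algorithm inserts the customers into the truck's route at minimum total cost, and the analysis compares this insertion with two others read off from an optimal solution. A separate argument with the same insertion costs lowers the ratio to 5/3 under the same assumptions.

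**Keywords:** vehicle routing, approximation algorithm, insertion cost, bipartite matching

## 1. Introduction

A drone can reach a doorstep quickly, but it carries little. It is therefore natural to let a truck transport the parcels and to leave only the last stretch of each delivery to a drone. In the scenario considered here, the truck passes a set $R$ of rendezvous points in a fixed order. The drone serves a set $C$ of customers and meets the truck at a point of $R$ after every delivery. We wish to minimize the length of the drone's journey.

Murray and Chu [9] and Agatz et al. [1] studied problems in which both vehicles are routed and both may serve customers. In the model of Mathew et al. [8], only the drone makes deliveries. Boysen et al. [2] considered drone scheduling for a given truck route. Krizanc et al. [7] and Oommen and Luo [10] treated a different model, in which drones of limited range are launched from a moving truck.

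We use the four models of Othman, Shurbevski, Karuno and Nagamochi [11], which differ in whether the truck may wait and whether the drone may ride on it. They proved that all four are NP-hard and solved the no-wait models exactly when $|R|=|C|+1$. Their main algorithmic result is a ratio of 2 for all four models on what we call *line-metric* instances [11, Theorems 4 and 5, Corollaries 2 and 3]. In such an instance all edges between $R$ and $C$ are present, the triangle inequality holds, and distances add up along $R$. We know of no other proof of this result.

Their proof assigns customers to *points* of $R$. If the truck cannot wait, one point does not suffice for a flight, so each customer borrows the point of a neighboring customer. This leads to two matchings, one avoiding each end of the route, and to two path constructions. The resulting edges are then estimated by sums along the line. The waiting models have their own procedure and analysis.

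We assign customers to *edges* of the truck's route instead, regarding a stop as an edge of length zero. An edge supplies both ends of a flight, so the costs of different customers simply add. The second matching, the choice between two constructions and the estimates along the line are no longer needed, and one inequality gives the ratio in all four models (Theorem 2). The same procedure solves the case $|R|=|C|+1$ exactly. As a supplement, we obtain the ratio 5/3 on line-metric instances (Theorem 3), which answers the question in [11] of whether 2 can be improved.

Several ingredients are known. The bound (2) on the cost of an insertion goes back to Rosenkrantz, Stearns and Lewis [12]. Inserting vertices into distinct edges of a tour by a matching is the "assign neighborhood" of Sarvanov and Doroshko, Gutin, and Punnen (see [5]), and such a matching is used in [11] when $|R|=|C|+1$. From [11] we also keep the ideas of bounding the truck's route by the optimum and of separating outbound from return edges. No result of [11] is used in our proofs.

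Section 2 defines the models, and Section 3 recalls why they are hard. Section 4, which depends only on Section 2, contains the new proof. Section 5 improves the ratio, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

Let $R=\{r_1,\dots,r_m\}$ be ordered by index, and let $C$ be a set of $n\ge1$ customers, disjoint from $R$. Edges are undirected, and $w(uv)\ge 0$ denotes the weight of the edge $uv$, with $w(uu)=0$. The weight $w(P)$ of a sequence $P$ of vertices is the sum of the weights of its steps, counted with multiplicity.

We use one standard algorithm. In a bipartite graph with nonnegative costs and sides of sizes $n\le m$, a minimum cost matching that covers the side of size $n$ can be found, if one exists, in $O(nm(n+\log m))$ time by $n$ shortest path computations [3], [6].

### 2.2 Problem Models

An instance is a weighted graph on $R\cup C$. It contains some edges between $R$ and $C$ and, if the drone may ride on the truck, the *truck edges* $r_ir_{i+1}$. A *route* is a walk from $r_1$ to $r_m$ that visits each customer exactly once and visits points of $R$ in nondecreasing order. It is *simple* if no vertex is repeated, and *alternating* if no two consecutive vertices lie in $R$. The Last-Stretch Delivery Problem (LSDP) and its alternating and no-wait variants ask for a feasible route of minimum weight.

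| Model | Feasible routes | $d$ |
|---|---|---|
| LSDP | all | 0 |
| ALSDP | alternating | 0 |
| NW-LSDP | simple | 1 |
| NW-ALSDP | simple and alternating | 1 |

The parameter $d$ records that a flight $r_i,c,r_j$ must satisfy $j\ge i+d$. If $d=1$ we assume $m>n$, since otherwise no route is feasible.

An instance is *line-metric* if all edges between $R$ and $C$ are present and $w$ extends to all pairs of points of $R$ so that:

- the triangle inequality holds for every triple containing at most one customer;
- $w(r_ir_k)=w(r_ir_j)+w(r_jr_k)$ whenever $i\le j\le k$.

The truck's route $r_1,r_2,\dots,r_m$ then has weight $L=w(r_1r_m)$.

## 3. NP-hardness

The reduction below is that of [11]. We include it to show that the hardness persists on line-metric instances, which needs only a different choice of weights.

**Theorem 1** Deciding feasibility is NP-complete for the ALSDP and the NW-ALSDP. All four models are NP-hard when every edge between $R$ and $C$ is present and all weights are 1 or 2. They are also NP-hard on line-metric instances.

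**Proof.** Feasibility is clearly in NP. Take an instance $(H,s,t)$ of the NP-complete $s,t$-Hamiltonian Path Problem [4], where $s\ne t$ and $H$ has at least one edge. Put $C=V(H)$. Let $R$ consist of $r_1$, then $n-1$ blocks each holding a copy of every edge of $H$, and then $r_m$. Let $E_0$ join $r_1$ to $s$, $r_m$ to $t$, and each copy of an edge to its two ends.

An $s,t$-Hamiltonian path gives a simple alternating route in $E_0$ if we take its $k$-th edge from the $k$-th block. Conversely, an alternating route in $E_0$ serves $s$ first and $t$ last. Successive customers on it have a common neighbor in $R$, so they are adjacent in $H$. This proves the first claim.

Now give weight $K$ to the edges of $E_0$, weight $K+1$ to all other pairs between $R$ and $C$, and weight 1 to the truck edges. Every route has $2n$ steps between $R$ and $C$. Its weight is therefore at most $2nK$ exactly when it is alternating and lies in $E_0$. For $K=1$ the weights are 1 or 2. For $K=m$ the instance is line-metric with $w(r_ir_j)=|i-j|$, since
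$$|w(uc)-w(cv)|\le 1\le w(uv)\le w(uc)+w(cv)$$
for distinct $u,v\in R$ and $c\in C$. □

## 4. One Algorithm for the Four Models

### 4.1 Approximation Algorithm

Consider a line-metric instance. The cost of inserting a customer $c$ between $u,v\in R$ is
$$\delta(c;u,v)=w(uc)+w(cv)-w(uv).\tag{1}$$
By the triangle inequality,
$$0\le\delta(c;u,v)\le 2\min\{w(uc),\,w(cv)\}.\tag{2}$$

An *assignment* is a map $\sigma:C\to\{1,\dots,m-d\}$, required to be injective if $d=1$. Its cost is
$$\delta(\sigma)=\sum_{c\in C}\delta(c;r_{\sigma(c)},r_{\sigma(c)+d}).$$

**Procedure Insertion**

**Input:** A line-metric instance of one of the four models.

**Output:** A feasible alternating route $P$.

1. Compute an assignment $\sigma$ of minimum cost.
2. Start from $r_1,r_2,\dots,r_m$ and insert each customer $c$ at $i=\sigma(c)$. If $d=1$, put $c$ between $r_i$ and $r_{i+1}$. If $d=0$, replace an occurrence of $r_i$ by $r_i,c,r_i$.
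3. Shorten each maximal run of consecutive points of $R$ to one of its points, keeping the initial $r_1$ and the final $r_m$. Return the result $P$.

**Lemma 1** Procedure Insertion takes $O(mn)$ time if $d=0$, and $O(nm(n+\log m))$ time if $d=1$.

**Proof.** If $d=0$, each customer takes its cheapest index in Line 1. If $d=1$, Line 1 is one minimum cost matching. Lines 2 and 3 take $O(m+n)$ time. □

**Theorem 2** Let $P^*$ be an optimal route for a line-metric instance of any of the four models. Procedure Insertion returns a feasible route $P$ with
$$w(P)\le L+w(P^*)\le 2w(P^*).$$

**Proof.** By construction $P$ is an alternating route, and it is simple if $d=1$, so it is feasible. Line 2 produces a sequence of weight $L+\delta(\sigma)$. By the triangle inequality, Line 3 does not increase the weight, and $L=w(r_1r_m)\le w(P^*)$. It remains to show that $\delta(\sigma)\le w(P^*)$.

Write the flight of $P^*$ that serves $c$ as $r_{\alpha(c)},\,c,\,r_{\beta(c)+d}$, so that $1\le\alpha(c)\le\beta(c)\le m-d$. If $d=1$, then $P^*$ is simple, so no two customers have the same predecessor or the same successor. Hence $\alpha$ and $\beta$ are assignments in every model. By the minimality of $\sigma$ and by (2),
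$$\delta(\sigma)\le\frac{\delta(\alpha)+\delta(\beta)}{2}\le\sum_{c\in C}\Big(w(r_{\alpha(c)}c)+w(c\,r_{\beta(c)+d})\Big)\le w(P^*).\qquad\square$$

**Remark.** In the alternating models, the distances within $R$ need not be supplied as input. One may define the cost of an assignment by the right-hand side of (2) instead of (1). Line 2 then gives weight at most $L$ plus this cost, and the rest of the proof is unchanged.

### 4.2 Polynomially Solvable Case

**Corollary 1** If $m=n+1$, the NW-ALSDP and the NW-LSDP can be solved in $O(n^3)$ time, without the line-metric assumption.

**Proof.** A simple route needs $n+1$ points of $R$. It therefore uses all of them, with one customer between each $r_i$ and $r_{i+1}$. No truck edge is used, so we may put $w(r_ir_{i+1})=0$. Forbid $\sigma(c)=i$ if $r_ic$ or $cr_{i+1}$ is not an edge. Line 2 is now a bijection from assignments to feasible routes, under which cost equals weight. Hence Line 1 finds an optimum if one exists. □

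## 5. An Improved Approximation Ratio

The error in Theorem 2 is at most $L$, so the ratio can approach 2 only when the optimum is close to $L$. In that case it is enough to serve the customers in order of their distance from $r_1$.

**Procedure Sorting**

**Input:** A line-metric instance of one of the four models.

**Output:** A feasible alternating route $Q$.

1. Number the customers $q_1,\dots,q_n$ so that $w(r_1q_1)\le\dots\le w(r_1q_n)$.
2. Return a lightest feasible alternating route $Q$ that serves them in this order.

**Lemma 2** Procedure Sorting takes $O(mn+n\log n)$ time.

**Proof.** We use the usual dynamic program for a fixed order. Let $T_k(j)$ be the least weight of $k$ consecutive flights that start at $r_1$, serve $q_1,\dots,q_k$, and end at $r_j$. Then $T_0(1)=0$, $T_0(j)=\infty$ for $j>1$, and
$$T_k(j)=w(q_kr_j)+\min_{i\le j-d}\big(T_{k-1}(i)+w(r_iq_k)\big),$$
where an empty minimum is $\infty$. With a running minimum, each $k$ takes $O(m)$ time. The route is recovered from $T_n(m)$. □

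**Lemma 3** For an optimal route $P^*$ of a line-metric instance, $w(Q)\le 3w(P^*)-2L$.

**Proof.** Applying Line 3 of Procedure Insertion to $P^*$, we may assume that it is alternating, say $P^*=u_0,c_1,u_1,\dots,c_n,u_n$. Put
$$x_k=w(r_1u_k),\qquad p_j=w(r_1c_j),\qquad \delta_j=\delta(c_j;u_{j-1},u_j).$$
Then $x_0\le\dots\le x_n$ and $\sum_j\delta_j=w(P^*)-L$. Let
$$D_k(p)=|p-x_{k-1}|+|p-x_k|-(x_k-x_{k-1}),$$
which is twice the distance from $p$ to the interval $[x_{k-1},x_k]$. The triangle inequality gives $|p_j-x_k|\le w(c_ju_k)$. Substituting this into $\delta_j=w(c_ju_{j-1})+w(c_ju_j)-(x_j-x_{j-1})$, we get $D_j(p_j)\le\delta_j$ and
$$w(c_ju_j)\le\delta_j+x_j-p_j,\qquad w(c_ju_{j-1})\le\delta_j+p_j-x_{j-1}.\tag{3}$$

We claim that, for all $j,k\in\{1,\dots,n\}$,
$$\delta(c_j;u_{k-1},u_k)\le 2\delta_j+D_k(p_j).\tag{4}$$
For $k=j$ this holds because $\delta_j$ and $D_j(p_j)$ are nonnegative. Otherwise, (3) and the triangle inequality give
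$$\begin{aligned}
w(c_ju_{k-1})&\le w(c_ju_j)+x_{k-1}-x_j\le\delta_j+x_{k-1}-p_j &&\text{if } k>j,\\
w(c_ju_k)&\le w(c_ju_{j-1})+x_{j-1}-x_k\le\delta_j+p_j-x_k &&\text{if } k<j.
\end{aligned}$$
Both bounds are at most $\delta_j+D_k(p_j)/2$, so (4) follows from (2).

Write $q_k=c_{\pi(k)}$, so that $p_{\pi(1)}\le\dots\le p_{\pi(n)}$. For reals $p\le p'$ and $x\le x'$ we have $|p-x|+|p'-x'|\le|p'-x|+|p-x'|$. Thus sorting the $p_k$ increases neither $\sum_k|p_k-x_{k-1}|$ nor $\sum_k|p_k-x_k|$, and
$$\sum_kD_k(p_{\pi(k)})\le\sum_kD_k(p_k)\le\sum_k\delta_k.\tag{5}$$
The route $u_0,q_1,u_1,\dots,q_n,u_n$ is a candidate for $Q$. By (4) and (5),
$$w(Q)\le L+\sum_k\delta(q_k;u_{k-1},u_k)\le L+3\sum_k\delta_k=3w(P^*)-2L.\qquad\square$$

**Theorem 3** For a line-metric instance of any of the four models, the lighter of the routes returned by Procedures Insertion and Sorting has weight at most 5/3 times the optimum.

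**Proof.** By Theorem 2 and Lemma 3,
$$3\min\{w(P),w(Q)\}\le 2\big(w(P^*)+L\big)+\big(3w(P^*)-2L\big)=5w(P^*).\qquad\square$$

## 6. Conclusion

On line-metric instances, the factor 2 bound for all four last-stretch delivery models follows from one observation: the take-off points and the landing points of an optimal route define two insertions into the truck's route, whose average cost is at most the optimum. Adding a sorting procedure lowers the ratio to 5/3. We leave open whether these instances admit a polynomial-time approximation scheme, and what ratio is possible when the rendezvous points do not form a line.

## References

[1] Agatz, N., Bouman, P. and Schmidt, M.: Optimization approaches for the traveling salesman problem with drone, *Transportation Science*, Vol.52, No.4, pp.965–981 (2018).

[2] Boysen, N., Briskorn, D., Fedtke, S. and Schwerdfeger, S.: Drone delivery from trucks: Drone scheduling for given truck routes, *Networks*, Vol.72, No.4, pp.506–527 (2018).

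[3] Fredman, M.L. and Tarjan, R.E.: Fibonacci heaps and their uses in improved network optimization algorithms, *J. ACM*, Vol.34, No.3, pp.596–615 (1987).

[4] Garey, M.R. and Johnson, D.S.: *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W.H. Freeman (1979).

[5] Gutin, G.: Exponential neighbourhood local search for the traveling salesman problem, *Computers & Operations Research*, Vol.26, No.4, pp.313–320 (1999).

[6] Korte, B. and Vygen, J.: *Combinatorial Optimization: Theory and Algorithms*, Springer (2006).

[7] Krizanc, D., Narayanan, L., Opatrny, J. and Pankratov, D.: The en route truck-drone delivery problem, arXiv:2402.00829 (2024).

[8] Mathew, N., Smith, S.L. and Waslander, S.L.: Planning paths for package delivery in heterogeneous multirobot teams, *IEEE Trans. Automation Science and Engineering*, Vol.12, No.4, pp.1298–1308 (2015).

[9] Murray, C.C. and Chu, A.G.: The flying sidekick traveling salesman problem: Optimization of drone-assisted parcel delivery, *Transportation Research Part C*, Vol.54, pp.86–109 (2015).

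[10] Oommen, J.M. and Luo, K.: Algorithms for collaborative truck-multi-drone delivery in the en-route model, arXiv:2611.29102 (2026).

[11] Othman, M.S. bin, Shurbevski, A., Karuno, Y. and Nagamochi, H.: Routing of carrier-vehicle systems with dedicated last-stretch delivery vehicle and fixed carrier route, *Journal of Information Processing*, Vol.25, pp.655–666 (2017).

[12] Rosenkrantz, D.J., Stearns, R.E. and Lewis, P.M.: An analysis of several heuristics for the traveling salesman problem, *SIAM J. Computing*, Vol.6, No.3, pp.563–581 (1977).
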